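# Transition thresholds of the heavy-ball method

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how far from the minimizer the heavy-ball method can start before nonlinear interactions destroy convergence. We take the worst case over $L$-smooth strongly convex functions with large condition number $\kappa$ and bounded derivatives up to order $s\ge3$. For a fixed stepsize with $4\sin^2(\pi/n)<\alpha L<4\sin^2(\pi/(n-1))$ and momentum $\beta$ close to one, this distance has order $(1-\beta)^{1/(\min\{n,s\}-2)}$, with dimension-free constants. The exponent is thus a staircase function of the stepsize, and derivatives beyond order $n$ do not improve it. At the stepsizes that separate two steps, we only bracket the distance between the neighboring orders. For Polyak's parameters the distance is $1/\kappa$, up to constants if $s=4$ and up to a factor $\log^2\kappa$ if $s>4$.

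**Index Terms—** Acceleration, heavy-ball method, Lyapunov functions, nonlinear resonance, region of attraction, transient growth.

## I. Introduction

The heavy-ball method converges at an accelerated rate near the minimizer of a twice continuously differentiable strongly convex function [1]. This guarantee is only local. The method can cycle [2], and no tuning accelerates it on all smooth strongly convex problems [3]. The value of the local guarantee therefore depends on the size of the region in which it holds.

Samuelson, Mohammadi, and Jovanović [4], [5] showed that accelerated methods amplify initial errors on quadratics by a factor of order $\sqrt\kappa$. They point to shear flows, where such growth can initiate turbulence in a linearly stable system. A central quantity in that subject is the *transition threshold*, the size of the smallest perturbation that fails to decay [6].

In this paper, we compute the corresponding threshold for the heavy-ball method. At a fixed stepsize, it is set by the smallest number of modes whose frequencies can add up to $2\pi$. Interactions of lower order are harmless in every dimension. With accelerated momentum and enough smoothness, the threshold passes through $\kappa^{-1/2},\kappa^{-1/4},\kappa^{-1/6},\dots$ as the stepsize decreases. For Polyak's parameters, transient growth costs a further factor $\sqrt\kappa$, up to logarithms.

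The closest work is by Liu et al. [7], who obtain sharp attraction radii for Hölder continuous Hessians. Our case $s=3$ belongs to that setting and is included for comparison. The staircase and the order $1/\kappa$ appear only with more derivatives. Modified energies were applied to momentum methods in [8], [9]. From a fixed sublevel set, [9] halves the objective gap in $O(\kappa^{3/4})$ iterations for Lipschitz Hessians and in $O(\sqrt\kappa\log\kappa)$ iterations under factorial derivative bounds. We keep the full accelerated rate and find the size of its region of validity. Our energy construction adapts the method and nonresonance condition of Faou and Grébert [10]. We expand in the velocity and the gradient around a moving point, which makes the bounds independent of $\kappa$. Stepsize resonances of the undamped scheme are known in molecular dynamics [11], and the cycles of [3] have the frequencies $2\pi/n$.

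Section II defines the threshold and summarizes the results. Section III constructs nonconvergent trajectories, Section IV proves convergence below the threshold, and Section V concludes.

## II. Motivation and background

Let $\mathcal F_s$ consist of the functions $f\in C^s(\mathbb R^d)$, with $d$ arbitrary, that satisfy everywhere
$$mI\preceq\nabla^2f\preceq I,\qquad m=1/\kappa,\qquad \|D^jf\|\le1\quad(3\le j\le s).$$
Derivatives are measured in operator norm, and $|\cdot|$ is the Euclidean norm. Rescaling $x$ and $f$ reduces arbitrary derivative bounds to these and replaces $\alpha$ by $\alpha L$. We place the minimizer at $0$ and set $f(0)=0$. The heavy-ball method is
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\alpha\nabla f(x_t).\tag{1}$$
We write $v_t=x_t-x_{t-1}$, $\nu=1-\beta>0$, and $\psi_0=(x_{-1},x_0)$. A *rest state* has $x_{-1}=x_0$. Polyak's parameters are
$$\alpha=(1+q)^2,\qquad\beta=q^2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2}$$

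The threshold $\mathcal R_s$ is the supremum of the radii $r$ such that (1) converges for all $f\in\mathcal F_s$ and all $|\psi_0|\le r$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $s$ and on the stepsize when it is fixed, unless stated otherwise.

In the undamped iteration, a mode of curvature $\lambda$ oscillates with frequency $\vartheta(\alpha\lambda)$, where $\vartheta(\lambda)=2\arcsin(\sqrt\lambda/2)$. For fixed $\alpha\in(0,4)$, define
$$\omega=\vartheta(\alpha),\quad n_-=\lceil2\pi/\omega\rceil,\quad n_+=\lfloor2\pi/\omega\rfloor+1,\quad k_\pm=\min\{n_\pm,s\}.$$
Theorems 1 and 3 show that, for $\nu\le c$ and $\kappa\ge C$,
$$c\,\nu^{1/(k_--2)}\le\mathcal R_s\le C\,\nu^{1/(k_+-2)}.\tag{3}$$
The exponents agree whenever $2\pi/\omega$ is not an integer. Theorems 2 and 4 show that, for (2), $s\ge4$, and $\kappa\ge C$,
$$c\,\kappa^{-1}\le\mathcal R_s\le C\,\kappa^{-1}\log^2\kappa,\qquad \mathcal R_4\asymp\kappa^{-1}.\tag{4}$$
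All our counterexamples start at rest in $\mathbb R^2$, so these bounds also hold if only rest states are allowed.

| Stepsize | Smoothness | Threshold |
|---|---|---|
| Polyak's parameters | $s\ge4$ | $\kappa^{-1}$, up to $\log^2\kappa$ |
| $3<\alpha<4$ | $s\ge3$ | $\kappa^{-1/2}$ |
| $2<\alpha<3$ | $s\ge4$ | $\kappa^{-1/4}$ |
| $(5-\sqrt5)/2<\alpha<2$ | $s\ge5$ | $\kappa^{-1/6}$ |
| $4\sin^2\frac\pi n<\alpha<4\sin^2\frac\pi{n-1}$ | $s\ge n$ | $\kappa^{-1/(2n-4)}$ |

TABLE I: Order of $\mathcal R_s$ for $1-\beta\asymp\kappa^{-1/2}$ and large $\kappa$.

## III. Resonant departure from the minimizer

### A. Amplitude equations

Let $q=\sqrt\beta$ and $\delta=1-q$. Take integers $n\ge3$ and $T$, and frequencies $\theta_1,\theta_2\in(0,\pi)$ that are multiples of $2\pi/T$, with
$$(n-1)\theta_1+\theta_2=2\pi,\qquad\theta_2/\theta_1\notin\mathbb Z.\tag{5}$$
For $x=(y,u)\in\mathbb R^2$, consider
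$$f=\tfrac12\lambda_1y^2+\tfrac12\lambda_2u^2+W(y,u),\qquad\alpha\lambda_j=1+q^2-2q\cos\theta_j,\tag{6}$$
where $W$ is close to $\gamma y^{n-1}u$ near the origin and $\gamma>0$. Define $r_1,r_2>0$ by
$$(n-1)\alpha\gamma\, r_1^{n-3}r_2=2^{n-1}\delta\sin\theta_1,\qquad\alpha\gamma\, r_1^{n-1}=2^{n-1}\delta\, r_2\sin\theta_2.\tag{7}$$
We encode the state by $z=(z_1,z_2)\in\mathbb C^2$, where
$$z_1(t)=e^{-i\theta_1t}\,\frac{e^{i\theta_1}y_t-qy_{t-1}}{i\,r_1\sin\theta_1},\qquad z_2(t)=e^{-i\theta_2t}\,\frac{qu_{t-1}-e^{i\theta_2}u_t}{r_2\sin\theta_2}.\tag{8}$$
Then $\hat y:=y_t/r_1=\operatorname{Re}(z_1e^{i\theta_1t})$ and $\hat u:=u_t/r_2=\operatorname{Re}(iz_2e^{i\theta_2t})$. If $W=\gamma y^{n-1}u$, substitution in (1) gives
$$z(t+1)=qz(t)+2^{n-1}\delta\,\big(ie^{-i\theta_1t}\hat y^{n-2}\hat u,\ e^{-i\theta_2t}\hat y^{n-1}\big).\tag{9}$$

For frozen $z$, the nonlinear terms have frequencies $j\theta_1\pm\theta_2$ with $|j|\le n-1$. By (5), only $\pm((n-1)\theta_1+\theta_2)$ lie in $2\pi\mathbb Z$. The mean increment over a period is therefore $\delta X(z)$, where
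$$X(z)=-z+X_0(z),\qquad X_0(z)=\big(\bar z_1^{\,n-2}\bar z_2,\ \bar z_1^{\,n-1}\big).$$

Let $h=T\delta$ and let $\Psi$ be the map $z(jT)\mapsto z((j+1)T)$. It is continuous and independent of $j$. Suppose that, for $|z|\le R+2$, each partial derivative of $W$ equals that of $\gamma y^{n-1}u$ times $1+O(\varepsilon)$. For small $h$ and $\varepsilon$, the amplitude moves by $O(h)$ during a period, so summing (9) gives
$$|\Psi(z)-z-hX(z)|\le C_{n,R}\,h(h+\varepsilon),\qquad|z|\le R+1.\tag{10}$$

### B. A model system

For $n=3$, $\dot z=X(z)$ is a damped form of the explosive wave interaction of plasma physics [12]. The next lemma finds an orbit between decay and explosion by an isolating-block argument [13].

*Lemma 1:* Let $R>n$, let $K_0\subset\{|z|<R\}$ be compact, and let $K_1\subset K_0$ be a compact set of points whose $X$-trajectories reach $|z|>R$. There is $\eta>0$ with the following property. Suppose that $0<h\le\eta$ and that $\Psi$ is continuous with $|\Psi(z)-z-hX(z)|\le\eta h$ for $|z|\le R+1$. Then every connected $\Gamma\subset K_0$ that meets both $K_1$ and $\{z_1=0\}$ contains a point whose $\Psi$-orbit stays in $1/2<|z|<R$ forever.

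*Proof:* Let $N=|z|^2$ and $P=\operatorname{Re}(z_1^{n-1}z_2)$. Along $X$,
$$\dot N=-2N+4P,\qquad\dot P\ge-nP+|z_1|^{2n-4}N.$$
In particular, $\dot N\le-N$ for $|z|\le1/2$. At a positive local maximum of $N$ we have $P=N/2$ and $\dot P\le0$. Hence $|z_1|^{2n-4}\le n/2$ and $N/2\le|z_1|^{n-1}|z|\le n|z|/2$, so $|z|\le n$. Thus no trajectory touches the sphere $|z|=R$ from inside without crossing it.

As $\eta\to0$, orbits of $\Psi$ in the ball of radius $R+1$ converge to trajectories of $X$, uniformly on bounded time intervals. Choose $\tau>0$ so that, for small $\eta$, it takes more than $\tau/h$ steps to travel from $K_0$ to the sphere, or from the sphere to $|z|\le1/2$. For small $\eta$, an orbit from $K_0$ that lands on the sphere reaches $|z|>R$ within $\tau/h$ further steps. Otherwise a limit of such orbits would touch the sphere from inside. Also, a point with $|z|=1/2$ is mapped into $|z|<1/2$.

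Let $\mathcal A$ be the set of points whose orbit enters $|z|<1/2$ with all earlier iterates in $|z|<R$. Let $\mathcal B$ be the set of points whose orbit enters $|z|>R$ with all earlier iterates in $|z|>1/2$. These sets are open and disjoint. For small $\eta$, they contain $K_0\cap\{z_1=0\}$ and $K_1$, respectively. Some point of $\Gamma$ therefore lies in neither. By the preceding paragraph, its orbit never leaves the open shell. ∎

We apply this lemma to
$$W=\gamma\ell^n\sin^{n-1}(y/\ell)\sin(u/\ell),\qquad\|D^jW\|\le C_{n,j}\,\gamma\ell^{n-j}.\tag{11}$$

*Lemma 2:* There are $B,\eta_1>0$, depending only on $n$, with the following property. If $h\le\eta_1$ and $r_1,r_2\le\eta_1\ell$, then (1), applied to (6) and (11), fails to converge to $0$ from some rest state with
$$|x_0|\le B\,r_1\sin\theta_1/|e^{i\theta_1}-q|.$$

*Proof:* Along $X_0$, at any point with $|z_1|=1$ and $z_2=0$, we have $\dot N=0$ and $\ddot N=4$. These trajectories thus reach $|z|>1+2c$ within a common time. Scaling $z$ by $B$ and time by $B^{2-n}$ turns $X$ into $X_0-B^{2-n}z$. For large $B$, the $X$-trajectories from $K_1=\{|z_1|=B,\ z_2=0\}$ therefore reach $|z|>R:=(1+c)B>n$.

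By (8), the rest states $x_0=(\xi,0)$ in the stated range form a segment in $K_0=\{|z_1|\le B,\ z_2=0\}$ that contains $0$ and meets $K_1$. Estimate (10) holds with $\varepsilon=O(\eta_1^2)$, so Lemma 1 applies for small $\eta_1$. ∎

### C. Fixed stepsizes

*Theorem 1:* Fix $\alpha\in(0,4)$ and $s\ge3$. If $\nu\le c$ and $\kappa\ge C$, there are $f\in\mathcal F_s$ on $\mathbb R^2$ and a rest state with $|x_0|\le C\nu^{1/(k_+-2)}$ from which (1) does not converge.

*Proof:* Let $n=n_+$ and fix $\theta_1\in(2\pi/n,\omega)$ that is a rational multiple of $\pi$. Then $\theta_2=2\pi-(n-1)\theta_1$ lies in $(0,\theta_1)$, so (5) holds. The period $T$ is fixed, $h\asymp\nu$, and $\lambda_1,\lambda_2$ have limits in $(0,1)$ as $\nu\to0$. By (7), $r_1\asymp r_2\asymp(\nu/\gamma)^{1/(n-2)}$.

If $s\ge n$, take $\ell=1$ and let $\gamma$ be a small constant. Then $f\in\mathcal F_s$ and $r_1\asymp\nu^{1/(n-2)}$.

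If $s<n$, take $\ell=\max\{r_1,r_2\}/\eta_1$, so that $\|D^jW\|\le C\nu\ell^{2-j}$. Choose $\gamma$ to make $\ell$ a large constant multiple of $\nu^{1/(s-2)}$. Again $f\in\mathcal F_s$.

In both cases Lemma 2 gives the claim. ∎

*Remark 1:* For $s\ge n_+$, the example is a quadratic plus a fixed trigonometric polynomial. The obstruction therefore persists for entire functions.

### D. Polyak's parameters

*Theorem 2:* For the parameters (2), $s\ge3$, and $\kappa\ge C$, there are $f\in\mathcal F_s$ on $\mathbb R^2$ and a rest state with $|x_0|\le C\kappa^{-1}\log^2\kappa$ from which (1) does not converge. The bound improves to $C\kappa^{-1}$ for $s=4$ and to $C\kappa^{-3/2}$ for $s=3$.

*Proof:* Here $\delta\asymp\kappa^{-1/2}$ and $\alpha m=\delta^2$. Let $n=3$, let $T$ be a multiple of $4$, and set $\sigma=2\pi/T=2\pi\delta/h$.

*The cases $s=3,4$.* Take $\theta_1=\pi-\sigma$ and $\theta_2=2\sigma$. Then $1-\lambda_1\asymp\lambda_2-m\asymp\sigma^2$ and $r_1\asymp r_2\asymp\delta\sigma/\gamma$. Use (11) with $\ell=\max\{r_1,r_2\}/\eta_1$, so that $\|D^jW\|\le Ch\sigma^2\ell^{2-j}$.

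Choose $T$ with $h\in[h_0/2,h_0]$ for a small constant $h_0$. Then $mI\preceq\nabla^2f\preceq I$ and $\sigma\asymp\delta$. Choose $\gamma$ to make $\ell$ a large constant multiple of $\delta^{2/(s-2)}$. Then $f\in\mathcal F_s$, and Lemma 2 gives $|x_0|\le C\sigma\ell\le C\delta^{1+2/(s-2)}$, as claimed.

*General $s$: the objective.* We now let the transient response of the stiff mode amplify a small seed in the other mode. Take $\theta_1=\pi/2+\sigma$ and $\theta_2=\pi-2\sigma$. Our choice of $T$ will give $\sigma\to0$ as $\kappa\to\infty$, so $\lambda_1\to1/2$ and $\lambda_2\to1$, with $\lambda_2\le1$. Set
$$W=\gamma\,\phi_1(u)\sin^2y-\sqrt\gamma\,\phi_2(u).$$
Here $\phi_1\in C_c^\infty$ equals $u-u^2$ on $[-2,2]$. The smooth function $\phi_2$ vanishes on $[-1,1]$ and satisfies $0\le\phi_2''\le1$, with $\phi_2''=1$ outside $[-2,2]$.

For a small constant $\gamma$, the higher derivative bounds hold and $\nabla^2f\succeq I/4$. The matrix $M=I-\nabla^2f$ satisfies
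$$M_{11}\ge1/4,\qquad M_{22}\ge2\gamma\sin^2y,\qquad|M_{12}|\le C\gamma|\sin y|.$$
Hence $M\succeq0$ and $f\in\mathcal F_s$. By (7), $r_1\le r_2\asymp\delta$. For $|z|=O(\log\kappa)$, equation (9) therefore holds with each nonlinear term multiplied by $1+o(1)$.

*Amplification of the seed.* Fix a large constant $B$ and a small constant $h_0$. Choose $T$ with $h\log\kappa\in[h_0/2,h_0]$. Let $J$ be the least integer such that $\Lambda:=Bq^{-JT}\ge B+2\log\kappa$. For large $\kappa$ we have $\Lambda\le3\log\kappa$.

Start at rest with $y_0\ge0$ and $u_0>0$ chosen so that $|z_1(0)|=b\le2/\kappa$ and $|z_2(0)|=\Lambda$. By (8),
$$z_1(0)=b\,e^{i\pi/4+o(1)},\qquad z_2(0)=\Lambda+o(1),\qquad|x_0|\le C\Lambda\delta\sigma\le C\kappa^{-1}\log^2\kappa.$$
As long as $|z_1|\le3$, the second component of (9) gives $|z_2(t)-\Lambda q^t|\le C_0$ for an absolute constant $C_0$. The first component then changes by $O(h\Lambda)|z_1|$ within a period. For $j<J$ and $\zeta_j=\Lambda q^{jT}\ge B$, averaging gives
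$$z_1((j+1)T)=z_1(jT)+h\zeta_j\big(\overline{z_1(jT)}+e_j\big),$$
where $|e_j|\le C(B^{-1}+h\Lambda)|z_1(jT)|\le|z_1(jT)|/10$.

This recursion preserves the cone $|\operatorname{Im}z_1|\le2\operatorname{Re}z_1$ and multiplies $\operatorname{Re}z_1$ by at least $e^{h\zeta_j/2}$. By induction, the bound $|z_1|\le3$ and these estimates persist through each period while $\operatorname{Re}z_1(jT)\le1$.

Since $1-q^T\le h$, we have $\sum_{j<J}h\zeta_j\ge\Lambda-B\ge2\log\kappa$. By continuity, there is thus a least $b_*\le2/\kappa$ for which $\max_{j\le J}\operatorname{Re}z_1(jT)=1$, and the maximum occurs at $j=J$. As $b$ ranges over $[0,b_*]$, the points $z(JT)$ form a connected subset $\Gamma$ of
$$K_0=\{|\operatorname{Im}z_1|\le2\operatorname{Re}z_1\le2,\ \ |z_2-B|\le C_0\}.$$
It meets both $\{z_1=0\}$ and $K_1=K_0\cap\{\operatorname{Re}z_1=1\}$.

*Escape.* For an $X$-trajectory from $K_1$, set $\tilde z=e^tz$ and $\tau=1-e^{-t}$. Then $d\tilde z/d\tau=X_0(\tilde z)$. The quantity $|\tilde z_2|^2-|\tilde z_1|^2$ is conserved and is at least $B^2/4$.

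The function $a=\operatorname{Re}\tilde z_1$ satisfies $a''=|\tilde z|^2a$, $a(0)=1$, and $a'(0)\ge B-3C_0>0$. Hence $a\ge\cosh(B\tau/2)$. By $\tau=1/2$, the trajectory has either blown up or reached $|z|\ge\frac12\cosh(B/4)>2B$. Since $h\to0$, estimate (10) and Lemma 1 with $R=2B$ give a nonconvergent orbit through $\Gamma$. ∎

## IV. Lyapunov approach for bounding the threshold from below

### A. A modified energy

Fix $\alpha\in(0,4)$ and write $F=\alpha f$, $g=\nabla F(x)$, $H=\nabla^2F(x)$, and $w=(v,g)$. One step of (1) is $(x,v)\mapsto\Phi(x,\beta v)$, where
$$\Phi(x,v)=(x+v-g,\ v-g).$$
The functions $\vartheta^2$, $\chi=\vartheta/\sin\vartheta$, and $\chi_1(\lambda)=(\chi(\lambda)-1)/\lambda$ are analytic for $|\lambda|<4$. Define
$$Z_2=F+\tfrac12\langle\chi(H)v,v-g\rangle+\tfrac12\langle\chi_1(H)g,g\rangle.\tag{12}$$

*Lemma 3:* Let $f\in\mathcal F_s$, $3\le k\le s$, and $(k-1)\omega<2\pi$. There is a function $Z=Z_2+\sum_{j=3}^{k-1}Z_j(x;w)$ such that, for all $(x,v)$,
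$$|Z\circ\Phi-Z|\le C|w|^k.$$
Each $Z_j$ with $j\ge3$ is a homogeneous polynomial of degree $j$ in $w$, with $|Z_j|\le C|w|^j$.

*Proof: Step 1: an algebra of truncated expansions.* Treat $x$ and $w$ as independent variables. Let $\mathfrak g$ be the Banach space of formal sums
$$P=aF+\sum_{j=2}^{k-1}P_j(x;w),\qquad\|P\|=|a|+\sum_j\|P_j\|_{C^{k-j}}.$$
Here $a\in\mathbb R$, and $P_j$ is given by a symmetric $j$-linear form in $w$ that is bounded and continuous in $x$, together with its first $k-j$ derivatives. We assign degree two to $F$.

Set $\mathsf D=\partial_x+H\partial_g$ on polynomials and $\mathsf DF=g$. Define
$$L_YP=\{P,Y\}=\langle\mathsf DP,\partial_vY\rangle-\langle\mathsf DY,\partial_vP\rangle,$$
dropping terms of degree at least $k$. Degrees $i$ and $j$ produce degree $i+j-2$ with no loss of derivatives, and degree $i+j-1$ with a loss of one. The bracket is therefore bounded on $\mathfrak g$, with a dimension-free bound.

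On each graph $g=\nabla F(x)+b$, with $F$ read as $F+\langle b,x\rangle$, the untruncated bracket is the canonical Poisson bracket. These graphs cover all $(x,g)$, and brackets never lower degree. The Jacobi identity follows for smooth data, and then in general by mollification.

We evaluate elements of $\mathfrak g$ by substituting $g=\nabla F(x)$. Then $(e^{L_F}P)(x,v)=P(x,v-g)$. With $K=|v|^2/2$, the derivative of $(e^{(1-\sigma)L_K}P)(x+\sigma v,v)$ in $\sigma\in[0,1]$ consists only of the dropped term of degree $k$. Therefore
$$P\circ\Phi=e^{L_F}e^{L_K}P+O(\|P\|\,|w|^k).\tag{13}$$
Since $L_ZZ=0$, it suffices to find $Z$ with degree-two part (12), $\|Z\|\le C$, and $e^{L_Z}=e^{L_F}e^{L_K}$.

*Step 2: a differential equation.* For a $C^1$ path $Z(\tau)$ in $\mathfrak g$, the Jacobi identity gives
$$\frac d{d\tau}e^{L_Z}=L_Ye^{L_Z},\qquad Y=\int_0^1e^{\sigma L_Z}Z'\,d\sigma.\tag{14}$$
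Write $\zeta/(e^\zeta-1)=\sum_lb_l\zeta^l$, where $|b_l|\le4(2\pi)^{-l}$. We will solve
$$Z'=\sum_{l\ge0}b_lL_Z^lF,\qquad Z(0)=K,\qquad0\le\tau\le1,\tag{15}$$
with $L_Z$ of spectral radius below $2\pi$. Then $Y=F$ in (14), so $e^{L_{Z(\tau)}}=e^{\tau L_F}e^{L_K}$, and $Z(1)$ is the required element.

*Step 3: convergence of the series.* Let $Z_2(\tau)$ be (12) with $(F,g,H)$ replaced by $(\tau F,\tau g,\tau H)$. Consider any $Z$ with this degree-two part. The degree-preserving part $L_0$ of $L_Z$ maps $F$ to a quadratic polynomial of bounded norm. On polynomials it acts by $L_0P=\langle\partial_wP,\Omega w\rangle$, where
$$\Omega=\chi(\tau H)\begin{bmatrix}\tau H/2&-\tau I\\H&-\tau H/2\end{bmatrix},\qquad\Omega^2=-\vartheta^2(\tau H).$$

Choose $\omega_1>\omega$ with $\mu:=(k-1)\omega_1<2\pi$, and a contour around $[0,\alpha]$ on which $|\vartheta^2|\le\omega_1^2$. On this contour, $(\zeta-\tau H(x))^{-1}$ is bounded in $C^{k-2}$, because $H$ is symmetric and has bounded derivatives. Cauchy's formula gives $\|\Omega^l\|_{C^{k-2}}\le C\omega_1^l$. It also shows that $Z_2(\tau)$ is a bounded $C^1$ path in $\mathfrak g$. From
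$$L_0^lP_j=\sum_{l_1+\dots+l_j=l}\frac{l!}{l_1!\cdots l_j!}\,P_j(x)[\Omega^{l_1}w,\dots,\Omega^{l_j}w]$$
we obtain $\|L_0^l\|\le C\mu^l$.

The operator $L_Z-L_0$ raises degree, so it occurs fewer than $k$ times in any nonzero term of $L_Z^l$. Hence
$$\|L_Z^l\|\le C(1+\|Z\|)^k(1+l)^k\mu^l.\tag{16}$$
This gives the spectral radius bound and the convergence of (15).

*Step 4: solving degree by degree.* Fix $x$ and substitute $g=H\xi$ and $F=\frac12\langle H\xi,\xi\rangle$. In degree two, the bracket becomes the Poisson bracket of quadratic forms in $(\xi,v)$. In the variables $(v,g)$, the time-one flow of $Z_2(\tau)$ is
$$e^\Omega=\begin{bmatrix}I&-\tau I\\H&I-\tau H\end{bmatrix}.$$
This is the flow of $\tau F$ followed by that of $K$. Differentiating in $\tau$ as in (14) shows that $\int_0^1e^{\sigma L_0}Z_2'\,d\sigma$ and $F$ give the same quadratic form. Both have coefficient $a=1$, and $H$ is invertible, so they are equal in $\mathfrak g$. Thus $Z_2(\tau)$ solves the degree-two part of (15).

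For $j\ge3$, the operator $L_{Z_j}$ raises degree by at least $j-2$. The degree-$j$ part of (15) is therefore an affine differential equation for $Z_j$ whose coefficients depend only on $Z_2,\dots,Z_{j-1}$. By (16), induction on $j$, and Grönwall's inequality, it has a solution on $[0,1]$ bounded by $C$. ∎

### B. Application to fixed stepsizes

*Theorem 3:* Fix $\alpha\in(0,4)$ and $s\ge3$. Let $k=k_-$, $f\in\mathcal F_s$, and $\mathcal E_t=f(x_t)+|v_t|^2$. If $\nu\le c$ and $\mathcal E_0\le c\,\nu^{2/(k-2)}$, then
$$\mathcal E_t\le C\,\mathcal E_0\exp\big(-c\,t\min\{\nu,\,1/(\kappa\nu)\}\big).$$

*Proof:* Since $(k-1)\omega<2\pi$, Lemma 3 applies. On an eigenspace of $H$ with eigenvalue $\lambda$, the form $Z_2-F-\frac12\langle v,v-g\rangle$ equals
$$\tfrac12\chi_1(\lambda)\big(\lambda|v|^2-\lambda\langle v,g\rangle+|g|^2\big)\ge0.$$
Together with $|g|^2\le2\alpha F$, this gives $Z_2\ge(1-\sqrt\alpha/2)(F+|v|^2/2)$. Also $|w|^2\le C\mathcal E$, so $Z\asymp\mathcal E$ for small $|w|$.

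Let $\Delta$ denote the change over one step of (1). Put $v_*=v-g$, $\chi=\chi(H)$, and
$$U=\langle g,v\rangle-\tfrac\alpha2|v|^2-\langle\chi v,v\rangle.$$
For $|w|\le1$, Lemma 3 and $\langle\nabla F(x+v_*)-g,v_*\rangle\le\alpha|v_*|^2$ give
$$\Delta Z=-\tfrac\nu2\langle\chi v,v+v_*\rangle+O(\nu^2|w|^2+\nu|w|^3+|w|^k),$$
$$\Delta U\le\tfrac\alpha2(|v|^2+|v_*|^2)-|g|^2+\langle\chi v,v\rangle-\langle\chi v_*,v_*\rangle+O(\nu|w|^2+|w|^3).$$
In $\Delta(Z+\nu U/4)$, the terms containing $\chi$ add up to $-\frac\nu4\langle\chi(v+v_*),v+v_*\rangle$. Since $\chi\succeq I$, the explicit terms add up to at most
$$-\tfrac\nu4\big(1-\tfrac\alpha4\big)\big(|v+v_*|^2+|g|^2\big).$$
Consequently, for small $\nu$ and a small constant $c_0$,
$$\Delta(Z+\nu U/4)\le-c\nu|w|^2\qquad\text{whenever }|w|^{k-2}\le c_0\nu.\tag{17}$$

To control the objective, let $G=\frac12|x_t|^2-\frac\beta2|x_{t-1}|^2$. Then $|G|\le C(\nu\kappa+\sqrt\kappa)\mathcal E$ and, by convexity,
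$$\Delta G=\tfrac12|v_{t+1}|^2+\tfrac\beta2|v_t|^2-\langle x_t,g\rangle\le C|w|^2-F.$$
Set $\rho=c_1\min\{\nu,1/(\kappa\nu)\}$ with $c_1$ small, and note that $\rho\le c_1/\sqrt\kappa$. In the region of (17), the function $V=Z+\nu U/4+\rho G$ satisfies $V\asymp\mathcal E$ and $\Delta V\le-c\rho V$.

One step always gives $\mathcal E_{t+1}\le C\mathcal E_t$. The hypothesis on $\mathcal E_0$ therefore keeps all iterates in that region by induction, and the claim follows. ∎

*Remark 2:* Let $\nu\asymp\kappa^{-1/2}$, $s\ge4$, and $\alpha<3$, so that $k\ge4$. The region in Theorem 3 can extend to a distance of order $\kappa^{1/2-1/(2k-4)}$ along flat directions, and the Hessian can vary by order one within it. From any starting point $x$, gradient descent with unit stepsize reaches the required sublevel set in $O(1+|x|^2\kappa^{1/(k-2)})$ steps. For bounded $|x|$, this warm start costs $O(\sqrt\kappa)$ steps, after which (1), started at rest, has the full accelerated rate.

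### C. Application to Polyak's parameters

For (2), transient growth is largest at the two ends of the spectrum. There, the constraint $mI\preceq\nabla^2f\preceq I$ and a bound on $D^4f$ force certain third derivatives to be small.

*Theorem 4:* There are absolute constants $c,C>0$ such that, for the parameters (2), $f\in\mathcal F_4$, and $|\psi_0|\le c/\kappa$,
$$|x_t|\le C\sqrt\kappa\,e^{-ct/\sqrt\kappa}\,|\psi_0|.$$

*Proof:* Let $\epsilon=\sqrt m$, $Q=\nabla^2f(0)$, $\bar Q=(1+m)I-Q$, and $\mathcal T=D^3f(0)$. Both matrices have spectrum in $[m,1]$. Write
$$v=x_t-x_{t-1},\qquad a=x_t+x_{t-1},\qquad p=x_{t+1}-x_{t-1}.$$
One step maps $(v,a)$ to $(p-v,\,a+p)$, and (1) reads
$$(1+\epsilon)^2p=2\bar Qv-2Qa-e,\tag{18}$$
where $e=4(\nabla f(x_t)-Qx_t)=\frac12\mathcal T[v+a,v+a,\cdot]+O(|x_t|^3)$.

Let $E=\langle\bar Qv,v\rangle+\langle Qa,a\rangle$, and suppose that $\sqrt E\le\eta\epsilon^2$ with $\eta\le1$. Then $|v|^2+|a|^2\le E/\epsilon^2$ and $|p|\le C\sqrt E$. In particular, one step increases $E$ by at most a constant factor.

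A nonnegative function $\phi$ with $\|\nabla^2\phi\|\le M$ satisfies $|\nabla\phi|^2\le2M\phi$, by Taylor's theorem (Glaeser's inequality [14]). Applying this at $0$ to $\langle((1+m)I-\nabla^2f(\cdot))v,v\rangle$ and to $\langle\nabla^2f(\cdot)a,a\rangle$ gives
$$|\mathcal T[v,v,\cdot]|+|\mathcal T[a,a,\cdot]|\le CE/\epsilon.\tag{19}$$
By (18) and (19),
$$\Delta E=-2\epsilon|p|^2-\langle e,p\rangle=-2\epsilon|p|^2-\mathcal T[v,a,p]+O(\eta\epsilon E).$$
We cancel the mixed term with $S=\mathcal T[v,v,a]$, which satisfies
$$|S|\le C\eta E,\qquad\Delta S=-2\mathcal T[v,a,p]+O(\eta\epsilon E).$$

Next let $G=(1+m)\langle v,a\rangle=\langle\bar Qv,a\rangle+\langle v,Qa\rangle$, so that $|G|\le2E/\epsilon$. Equation (18) gives
$$\Delta G=(1+m)|p|^2-2E-2\epsilon\langle p,a-v\rangle-\langle e,a-v\rangle\le4|p|^2-E+C\eta E.$$
Here we used (19), since every cubic term of $\langle e,a-v\rangle$ has a repeated argument.

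For a small absolute $\eta$, the function $V=E-S/2+\epsilon G/8$ therefore satisfies
$$E/2\le V\le3E/2,\qquad\Delta V\le-\epsilon E/10.$$
Initially $E\le2|\psi_0|^2\le2c^2\epsilon^4$. For small $c$, induction preserves $\sqrt E\le\eta\epsilon^2$ and gives $E_t\le3(1-\epsilon/15)^tE_0$. Finally, $|x_t|\le\sqrt{E_t}/\epsilon$. ∎

## V. Concluding remarks

We have found the threshold exponent of the heavy-ball method for every fixed stepsize in $(0,4)$ other than the values $4\sin^2(\pi/n)$, and for Polyak's parameters with at least four bounded derivatives. At fixed stepsizes, the exponent is set by the order of the first available resonance or by the smoothness, whichever is smaller. For Polyak's parameters, the threshold is the three-wave value $\kappa^{-1/2}$ divided by the transient peak $\sqrt\kappa$ of [4], up to logarithms.

Two gaps remain. At the exceptional stepsizes, (3) only brackets the threshold. For example, $\alpha=1/L$, $s\ge7$, and $1-\beta\asymp\kappa^{-1/2}$ give $c\kappa^{-1/8}\le\mathcal R_s\le C\kappa^{-1/10}$. We have also not determined the correct power of the logarithm in (4) for $s>4$.
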